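# Conditioning an Association Test on HWE: The Sharp Resolution Threshold

Claude

*Autonomous unpublished manuscript*

## Summary

In case-control studies, a test for association can be calibrated conditionally on the deviation from Hardy-Weinberg equilibrium (HWE) observed in the controls. Boehringer and Holzmann (2026) state a limit theorem for the resulting conditional distribution. We determine exactly when their limit is correct. Suppose that the disequilibrium coefficient of $n$ controls is recorded in bins of width $\delta=o(n^{-1/2})$. We give a necessary and sufficient condition on $\delta$, allowing the genotype distribution to vary with $n$. Under HWE, the threshold is $n^{-3/2}$ for an irrational allele frequency and $n^{-1}$ for a rational one. For $\delta=0$, the case originally stated, the limit is false at every parameter value, and we identify the true one. Above the threshold we prove a uniform error bound in Kolmogorov distance, which extends to local alternatives.

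## 1 Introduction

Genome wide association studies usually compare genotype frequencies between cases and controls, and discard markers whose controls fail a test of HWE. Boehringer and Holzmann (2026), abbreviated BH below, replace this filter by a conditional test. Their main theorem describes the distribution of the likelihood ratio statistic given the estimated disequilibrium coefficient $\hat\eta_1$ of the controls.

Their proof passes from joint asymptotic normality to convergence of conditional distributions. In general this step needs additional assumptions (Sweeting, 1989; Goggin, 1994), and here it fails. The statistic $\hat\eta_1$ is a nonlinear function of two counts, and its exact value usually reveals both, up to relabelling the alleles. One must therefore ask how precisely $\hat\eta_1$ may be observed before the limit changes. We answer this question completely for bins of equal width and genotype probabilities bounded away from zero.

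In the literature, conditional limit theorems for lattice data typically condition on a sum (Steck, 1957; Klein et al., 2019), so that the level sets are flat. Pierce and Peters (1999) advocate approximate conditioning for discrete data, and Rohlfs and Weir (2008) study the discreteness of HWE statistics. Local limit theorems for intervals (Fleermann et al., 2020) concern intervals that are long compared with the lattice spacing. This corresponds to $n\delta\to\infty$, which is the routine part of our result. The new part concerns bins at or below that spacing. A distinction between rational and irrational parameters also appears in the Edgeworth expansions of Decrouez and Hall (2013). Our proofs borrow two ideas from lattice point counting: taking a mean square over a family of curves (Kendall, 1948), and treating rational tangents separately (Huxley, 1996).

Section 2 contains the results and Section 3 a discussion. All proofs are given in the supplementary appendix.

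## 2 Asymptotic conditional distribution

### 2.1 Parametrization and reference distributions

The genotype counts $(n_{1,1},n_{1,2},n_{1,3})$ of $n=N_1$ controls are multinomial with probabilities $\pi$. Those of $N_2$ cases are independent of them and multinomial with probabilities $\pi'$. Put $N=N_1+N_2$ and $c=N_1/N$. Both $\pi$ and $c$ may depend on $N$, but throughout
$$\min_j\pi_j\ge p_0>0,\qquad 0<c_0\le c\le 1-c_0 .$$
Let $\Lambda$ be either the likelihood ratio statistic or Pearson's statistic for the hypothesis $H:\pi'=\pi$.

Following BH, put
$$\rho=\pi_1+\pi_2/2,\qquad R=\rho(1-\rho),\qquad \eta=\pi_2/(2R)-1,$$
so that HWE means $\eta=0$. Let $\hat\rho_1,\hat\eta_1$ be the plug-in estimates in the controls, with $\hat\eta_1=0$ if only one allele occurs. In the Gaussian approximation to $\sqrt n(\hat\rho_1-\rho,\hat\eta_1-\eta)$, let $\sigma^2$ be the variance of the second coordinate. Let $\beta$ and $\tau^2$ be the coefficient and residual variance in the regression of the first coordinate on the second. Then
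$$X=\frac{\sqrt n\{\hat\rho_1-\rho-\beta(\hat\eta_1-\eta)\}}{\tau},\qquad Y=\frac{\sqrt n(\hat\eta_1-\eta)}{\sigma}$$
are asymptotically independent and standard normal. Under HWE, $\sigma=1$, $\beta=0$ and $\tau^2=R/2$.

Let $\varphi$ be the standard normal density. For independent standard normal $Z_1,Z_2$, let $K_{x,y}$ be the distribution function of
$$(\sqrt{1-c}\,x-\sqrt c\,Z_1)^2+(\sqrt{1-c}\,y-\sqrt c\,Z_2)^2,$$
and put $K_y=\int K_{x,y}\,\varphi(x)\,dx$. With independent summands,
$$K_{x,y}:\ c\chi^2_2\Big(\tfrac{1-c}{c}(x^2+y^2)\Big),\qquad K_y:\ \chi_1^2+c\chi^2_1\Big(\tfrac{1-c}{c}y^2\Big).$$
The conditional limit asserted by BH is $K_Y$. Under HWE it is $\chi_1^2+c\chi_1^2(N\hat\eta_1^2(1-c))$, as in their Corollary 1. (For $\eta\neq0$ we read their vector $\mu$ as the Gaussian conditional mean used in their proof; its second entry is printed with the wrong sign.)

### 2.2 Rounding and the lattice of genotype counts

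Let $M=2n_{1,1}+n_{1,2}$ be the allele count and put $\hat t=1+\hat\eta_1$. Then $n_{1,1}=G(\hat t,M)$, where
$$G(t,m)=\frac m2-tD(m),\qquad D(m)=\frac{m(2n-m)}{4n}.$$
Thus the level curves of $\hat\eta_1$ in the lattice of pairs $(M,n_{1,1})$ are parabolas. Their slope at the true parameter is
$$\gamma=\rho+\eta(\rho-\tfrac12),$$
which equals $\rho$ under HWE. Writing $\|\cdot\|$ for the distance to the nearest integer, we measure the irrationality of $\gamma$ by
$$Q_n(\gamma)=\min_{k\ge1}\big(k+\sqrt n\,\|k\gamma\|\big).$$

Choose a deterministic width $\delta=\delta_N$ and grid $s_i=s_0+i\delta$, $i\in\mathbb Z$, where $s_0$ may depend on $N$. Set $B=i$ if $s_i\le\hat t<s_i+\delta$. For $\delta=0$, the bins are the individual values $s_i$ of $\hat t$. We study
$$\mathcal E_N=E\sup_z\big|P(\Lambda\le z\mid B)-K_Y(z)\big| .$$
The variable $Y$ is tight, and the laws $K_y$ have uniformly bounded densities and depend continuously on $(y,c)$. Hence $\mathcal E_N\to0$ is equivalent to convergence in probability in any metric for weak convergence. The assertion of BH is therefore that $\mathcal E_N\to0$ when $\delta=0$.

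### 2.3 Conditional tests

**Theorem 1.** *Suppose that $H$ holds and $0\le\delta=o(n^{-1/2})$. Then $\mathcal E_N\to0$ if and only if both of the following conditions hold.*

*(i) $n^{3/2}\delta\to\infty$.*

*(ii) For every reduced fraction $a/q$, and along every subsequence on which $\sqrt n(\gamma-a/q)$ is bounded, each finite limit point of $qRn\delta$ is a positive integer.*

**Corollary 1.** *Assume in addition that HWE holds.*

*(a) For fixed irrational $\rho$, we have $\mathcal E_N\to0$ if and only if $n^{3/2}\delta\to\infty$.*

*(b) For fixed $\rho=a/q$ in lowest terms, we have $\mathcal E_N\to0$ if and only if each finite limit point of $qRn\delta$ is a positive integer. Thus the limit holds if $n\delta\to\infty$ and fails if $n\delta\to0$.*

*(c) The convergence is uniform over $\rho$ in a nondegenerate compact subinterval of $(0,1)$ if and only if $n\delta\to\infty$.*

**Theorem 2.** *Suppose that $H$ holds and $0<\delta\le n^{-1/2}$. With $C$ depending only on $p_0$ and $c_0$,*
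$$\mathcal E_N\le C\Big\{\sqrt n\,\delta+(n^{3/2}\delta)^{-1/3}+\min\big(Q_n(\gamma)^{-1/2},(n\delta)^{-1}\big)\Big\}.$$

To describe the other limits, fix a reduced fraction $a/q$ and put
$$b=qRn\delta,\qquad \nu_b(u)=\lfloor u\rfloor-\lfloor u-b\rfloor,$$
$$m_i(x)=2n\{\rho+\beta(s_i-1-\eta)\}+2\tau\sqrt n\,x,\qquad P_i(x)=qG(s_i,m_i(x))-a\,m_i(x).$$
Let $g_i$ be the probability density proportional to $\varphi(x)\,\nu_b(P_i(x))$, with $g_i=\varphi$ if this function vanishes almost everywhere.

**Theorem 3.** *Suppose that $H$ holds.*

*(a) If $\pi$ is fixed and $n^{3/2}\delta\to0$, in particular if $\delta=0$, then*
$$E\sup_z\big|P(\Lambda\le z\mid B)-K_{X,Y}(z)\big|\to0 .$$

*(b) If $\sqrt n(\gamma-a/q)$ and $n\delta$ are bounded and $n^{3/2}\delta\to\infty$, then*
$$E\sup_z\Big|P(\Lambda\le z\mid B)-\int K_{x,Y}(z)\,g_B(x)\,dx\Big|\to0 .$$

Theorems 2 and 3 are proved in Sections A.3 and A.4, and Theorem 1 and Corollary 1 in Section A.5.

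**Remark 1.** By Theorem 1, the main theorem of BH is false as stated. By Theorem 3(a), conditioning on $\hat\eta_1$ has asymptotically the same effect as conditioning on all control counts. For example, the counts $(93,413,494)$ give
$$\frac{\hat t}{2n}=\frac{n_{1,2}}{M(2n-M)}=\frac{413}{839199}.$$
This fraction is reduced and $M(2n-M)\le10^6$. So for $n=1000$, the only other table with the same $\hat\eta_1$ is $(494,413,93)$.

**Remark 2.** The choice $\delta=n^{-3/4}$ gives $\mathcal E_N=O(n^{-1/4})$ uniformly in $\pi$. For almost every $\gamma$ we have $\|k\gamma\|\ge k^{-1-\varepsilon}$ for all large $k$, and hence $Q_n(\gamma)\ge n^{1/4-\varepsilon}$ for large $n$. For such $\gamma$, Theorem 2 gives a polynomial rate for every $\delta=n^{-r}$ with $1/2<r<3/2$.

**Remark 3.** The test of BH uses the P-value $1-K_Y(\Lambda)$. Since $K_y$ is Lipschitz in $y$, the conditional law of this P-value given $B$ is within $C(\mathcal E_N+\sqrt n\delta)$ of the uniform law, in mean Kolmogorov distance. The test thus keeps its asymptotic level, both unconditionally and given $B$ under (i) and (ii).

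### 2.4 Power

Let $(\Delta_1,\Delta_2)$ be the value of $(X,Y)$ obtained by replacing $(\hat\rho_1,\hat\eta_1)$ with the parameters of the case distribution $\pi'$.

**Theorem 4.** *Suppose that $|\pi'-\pi|\le C_0n^{-1/2}$. Then Theorem 2, with $C$ also depending on $C_0$, and the sufficiency part of Theorem 1 hold with $K_Y$ replaced by the distribution function of*
$$\chi_1^2\big((1-c)\Delta_1^2\big)+c\chi_1^2\Big(\tfrac{1-c}{c}(Y-\Delta_2)^2\Big).$$

Under HWE in the controls, this is the local power formula of BH.

## 3 Discussion

The conditional distribution proposed by BH is correct for a rounded disequilibrium coefficient, and Theorem 1 says exactly how much rounding is needed. No change to their test is required. What changes is the information given which the test is calibrated.

The two thresholds have a geometric explanation. About $n$ control tables carry most of the probability, and their values of $\hat\eta_1$ fill an interval of length about $n^{-1/2}$. The mean spacing is therefore $n^{-3/2}$. For an irrational slope, the values are spread evenly enough that this is the only obstruction. For a rational slope, the level curves run nearly along lattice lines, and a bin narrower than $n^{-1}$ already reveals a quadratic function of $X$ modulo one.

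At the critical width $\delta\asymp n^{-3/2}$ we prove that $K_Y$ fails, but we do not identify the true limit. We do not claim that the exponents in Theorem 2 are optimal, and allele frequencies tending to zero are not covered.

## References

- Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113, 385–402.
- Boehringer, S. and Holzmann, H. (2026). Evaluating HWE and association in genome wide association studies: a unified procedure. arXiv:2606.30311.
- Decrouez, G. and Hall, P. (2013). Normal approximation and smoothness for sums of means of lattice-valued random variables. *Bernoulli* 19, 1268–1293.
- Fleermann, M., Kirsch, W. and Toth, G. (2020). Interval type local limit theorems for lattice type random variables and distributions. arXiv:2012.09219.
- Goggin, E. M. (1994). Convergence in distribution of conditional expectations. *Ann. Probab.* 22, 1097–1114.
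- Graham, S. W. and Kolesnik, G. (1991). *Van der Corput's Method of Exponential Sums.* Cambridge University Press.
- Huxley, M. N. (1996). *Area, Lattice Points, and Exponential Sums.* Oxford University Press.
- Kendall, D. G. (1948). On the number of lattice points inside a random oval. *Quart. J. Math.* 19, 1–26.
- Klein, T., Lagnoux, A. and Petit, P. (2019). A conditional Berry–Esseen inequality. arXiv:1901.09911.
- Pierce, D. A. and Peters, D. (1999). Improving on exact tests by approximate conditioning. *Biometrika* 86, 265–277.
- Rohlfs, R. V. and Weir, B. S. (2008). Distributions of Hardy–Weinberg equilibrium test statistics. *Genetics* 180, 1609–1616.
- Steck, G. P. (1957). Limit theorems for conditional distributions. *Univ. California Publ. Statist.* 2, 237–284.
- Sweeting, T. J. (1989). On conditional weak convergence. *J. Theoret. Probab.* 2, 461–474.
- Titchmarsh, E. C. (1986). *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford University Press.

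## A Supplementary appendix

### A.1 Reduction to the control group

Throughout, $n$ is large, $t_0=1+\eta$ and $\kappa=n^{3/2}\delta$. Constants depend only on $p_0$ and $c_0$ unless stated otherwise. The quantities $\sigma$, $\tau$, their reciprocals and $|\beta|$ are bounded. A point $(t,m)$ has coordinates
$$y=\sqrt n\,(t-t_0)/\sigma,\qquad x=\sqrt n\,\{m/(2n)-\rho-\beta(t-t_0)\}/\tau,$$
and $y_i$ is the $y$-coordinate of $s_i$. A *table* is a value $(m,l)$ of $(M,n_{1,1})$; its $t$-value is $(m/2-l)/D(m)$. We will use
$$G_t=-D(m),\qquad G_m=\frac12+\frac{t(m-n)}{2n},\qquad G_{mm}=\frac t{2n}.$$
Let $\mathcal F$ be the class of 1-Lipschitz functions bounded by 1, and $d_{BL}$ the associated metric on distributions. We write $\mathcal D(\cdot)$ for a law.

By Hoeffding's inequality, the empirical frequencies deviate by more than a fixed multiple of $n^{-1/2}\log n$ with probability $O(n^{-10})$. We call such events negligible. For $|x|,|y|=O(\log n)$, Stirling's formula gives the local limit theorem
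$$P(M=m,\,n_{1,1}=l)=\frac{\varphi(x)\varphi(y)}{2\sigma\tau D(m)}\Big\{1+O\Big(\frac{1+|x|^3+|y|^3}{\sqrt n}\Big)\Big\}.\tag{1}$$
Here $1/(2\sigma\tau D(m))$ is the Jacobian of $(m,l)\mapsto(x,y)$.

**Lemma 1.** *Suppose that $H$ holds.*

*(a) $E\sup_z|P(\Lambda\le z\mid\text{controls})-K_{X,Y}(z)|=O(n^{-2/5})$.*

*(b) For any probability density $g$ determined by $B$,*
$$E\sup_z\Big|P(\Lambda\le z\mid B)-\int K_{x,Y}(z)g(x)\,dx\Big|\le C\big\{E\,d_{BL}(\mathcal D(X\mid B),g)+\sqrt n\delta+n^{-2/5}\big\}.$$

*(c) If $\sqrt n\delta\to0$ and $\mathcal E_N\to0$, then $\mathcal D(|X|\mid B)$ converges in probability to the half-normal law, in Kolmogorov distance.*

*Proof.* (a) Let $\Gamma$ be the derivative of $(X,Y)/\sqrt n$ with respect to the control frequencies, taken at $\pi$. Then $\Gamma^T\Gamma$ is the multinomial Fisher information. Put $\xi=\sqrt n\,\Gamma(\hat\pi'-\pi)$, where $\hat\pi'$ denotes the case frequencies. Outside a negligible event, Taylor expansion gives
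$$\Lambda=(1-c)\,|(X,Y)-\xi|^2+O(n^{-1/2}\log^3n).$$
The vector $\xi$ is independent of the controls, is centred, and has covariance $c(1-c)^{-1}I_2$. For standardized sums of bounded i.i.d. vectors, the normal approximation has error $O(n^{-1/2})$ uniformly over convex sets (Bentkus, 2003). Apply this to discs. The Taylor remainder is harmless because $K_{x,y}$ has density at most $1/(2c)$.

(b) The number $K_{x,y}(z)$ is the measure of a disc under a Gaussian law with mean $\sqrt{1-c}\,(x,y)$. It is therefore Lipschitz in $(x,y)$, uniformly in $z$. Also $|Y-y_B|\le\sqrt n\delta/\sigma$. Now use (a).

(c) We have $\int e^{-sz}\,dK_{x,y}(z)=(1+2cs)^{-1}e^{-\lambda(x^2+y^2)}$, where $\lambda=(1-c)s/(1+2cs)$. Each fixed $\lambda\in(0,c_0/2)$ is attained by a bounded $s$. By (a), the assumptions and the tightness of $Y$,
$$E(e^{-\lambda X^2}\mid B)\to(1+2\lambda)^{-1/2}\quad\text{in probability}.$$
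Convergence of Laplace transforms at the rationals of an interval implies weak convergence to $\chi^2_1$. Hence every weak neighbourhood of $\chi_1^2$ contains a neighbourhood defined by finitely many such $\lambda$. The claim follows because the limit law is continuous. ∎

### A.2 Lattice points near the level curves

Let $\mathrm e(u)$ denote the complex exponential of period one. We use three classical estimates for sums over the integers in an interval $J$ (Graham and Kolesnik, 1991, Theorems 2.1 and 2.2; Titchmarsh, 1986, Lemma 4.8).

- **(E1)** If $f'$ is monotone and $\|f'\|\ge\lambda>0$, then $\sum\mathrm e(f(m))=O(1/\lambda)$.
- **(E2)** If $|f''|\asymp\lambda$, then $\sum\mathrm e(f(m))=O(|J|\lambda^{1/2}+\lambda^{-1/2})$.
- **(E3)** If $f'$ is monotone and $|f'|\le1/2$, then $\sum\mathrm e(f(m))=\int_J\mathrm e(f(m))\,dm+O(1)$.

**Lemma 2.** *Let $a/q$ be a fraction of least denominator within distance $w>0$ of a real number $\gamma$. Consider the integer pairs $(k,j)$ with $1\le k\le L$, $|j/k-\gamma|\le w$ and $j/k\ne a/q$. The sum of $1/k$ over these pairs is at most $16wL$.*

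*Proof.* Every such pair has $k\ge q$. If $k\le z$, then $0<|jq-ka|\le2wqz$. Each value of $jq-ka$ fixes $k$ modulo $q$, and together with $k$ it fixes $j$. So for $z\ge q$ there are at most $4wqz(z/q+1)\le8wz^2$ pairs with $k\le z$. Sum by parts. ∎

Call $T$ a *kernel of degree $L$* if it is a nonnegative trigonometric polynomial with period one, mean one and degree at most $L$. Its Fourier coefficients satisfy $|\hat T(k)|\le1$.

**Lemma 3.** *Let $(t_*,m_*/(2n))$ lie in a fixed compact subset of $(0,\infty)\times(0,1)$, and put $\gamma_*=G_m(t_*,m_*)$. Let $I=[t_*-n^{-1/2},t_*+n^{-1/2}]$, and let $J\subset[m_*-\sqrt n,m_*+\sqrt n]$ be an interval. There are $\varepsilon_0,C>0$, depending only on the compact set, such that for every kernel of degree $1\le L\le\varepsilon_0\sqrt n$ the function*
$$F_J(t)=n^{-1/2}\sum_{m\in J}\{T(G(t,m))-1\}$$
*satisfies*
$$\sqrt n\int_I|F_J(t)|\,dt\le C\big\{(L/\sqrt n)^{1/2}+Q_n(\gamma_*)^{-1/2}\big\}.$$

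*Proof.* Write $Q=Q_n(\gamma_*)$. For $|t-t_*|\le2n^{-1/2}$ and $m\in J$ we have $|G_m-\gamma_*|\le C_1/\sqrt n$. Let $a/q$ be as in Lemma 2 for $\gamma_*$ and $w=2C_1/\sqrt n$. Then $Q\le(1+2C_1)q$. Expand
$$F_J=\sum_{0<|k|\le L}\hat T(k)S_k,\qquad S_k(t)=n^{-1/2}\sum_{m\in J}\mathrm e(kG(t,m)).$$
Split $F_J=F_1+F_2$, where $F_2$ collects the multiples of $q$.

*Step 1: the frequencies not divisible by $q$.* Let $1\le k\le L$. If $\|k\gamma_*\|>kw$, then $\|kG_m\|\ge\|k\gamma_*\|/2$, and (E1) gives
$$|S_k|\le\frac{C}{\sqrt n\,\|k\gamma_*\|}\le\frac C{\max(k,Q)}.$$
For the remaining $k$, (E2) gives $|S_k|^2\le C/k$. By Lemma 2,
$$\sum_{|k|\le L,\ q\nmid k}\ \sup_{|t-t_*|\le2n^{-1/2}}|S_k(t)|^2\le C\big(Q^{-1}+L/\sqrt n\big).\tag{2}$$

Fix a smooth $\omega$ with $1_{[-1,1]}\le\omega\le1_{[-2,2]}$. As a function of $t$, $S_k$ has frequencies $-kD(m)$. Since $|D'|\le1/2$ and $D(m_*)\asymp n$, for $k\ne k'$ and small $\varepsilon_0$,
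$$|kD(m)-k'D(m')|\ge|k-k'|D(m_*)-L\sqrt n\ge n|k-k'|/C.$$
The Fourier transform of $\omega$ decays at least quadratically, so
$$\Big|\sqrt n\int\omega(\sqrt n(t-t_*))\,S_k(t)\overline{S_{k'}(t)}\,dt\Big|\le\frac{C}{n(k-k')^2}.$$
These cross terms sum to $O(L/n)$. With (2) this yields $\sqrt n\int_I|F_1|^2\le C(Q^{-1}+L/\sqrt n)$. The Cauchy–Schwarz inequality gives the required bound for $F_1$.

*Step 2: the multiples of $q$.* Put $P(t,m)=qG(t,m)-am$ and
$$T_q(u)=\sum_h\hat T(hq)\,\mathrm e(hu)=\frac1q\sum_{r=0}^{q-1}T\Big(\frac{u+r}q\Big).$$
Thus $T_q$ is nonnegative, with period one and mean one, and $F_2=n^{-1/2}\sum_{m\in J}\{T_q(P)-1\}$. For $|h|\le L/q$ we have $|hP_m|\le3C_1L/\sqrt n\le1/2$. By (E3),
$$F_2(t)=n^{-1/2}\int_J\{T_q(P(t,m))-1\}\,dm+O(L/\sqrt n).$$

Let $V(t)=\{m\in J:|P_m|\le\sqrt{q/n}\}$. Since $P_{mm}\asymp q/n$, this is an interval of length $O(\sqrt{n/q})$. On each of the at most two remaining intervals, $1/P_m$ is monotone. The function $T_q-1$ has a primitive bounded by 1. Integration by parts therefore bounds the integral over $J\setminus V(t)$ by $C\sqrt{n/q}$, which contributes $O(q^{-1/2})$ to $F_2$.

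For the part over $V(t)$ we integrate in $t$ first. For fixed $m$, both $P_m$ and $P$ are affine in $t$, the latter with slope $-qD(m)$. Hence $I_m=\{t\in I:m\in V(t)\}$ is an interval, and
$$\int_{I_m}T_q(P)\,dt\le|I_m|+\frac1{qD(m)}.$$
Consequently
$$\int_I\int_{V(t)}\{T_q(P)+1\}\,dm\,dt\le2\int_I|V(t)|\,dt+\frac{C}{q\sqrt n}\le Cq^{-1/2}.$$
So $\sqrt n\int_I|F_2|\le C(q^{-1/2}+L/\sqrt n)$, which finishes the proof. ∎

### A.3 Proof of Theorem 2

Let $U$ be independent of the data, with density $T$ on $[-1/2,1/2)$, and put $\mu=E|U|$. We use two choices of $T$.

- For $T\equiv1$, put $\epsilon=n^{-2/5}$. Here $\mu=1/4$.
- For $1\le L\le\varepsilon_0\sqrt n$, take the Jackson kernel, that is, the normalized square of the Fejér kernel of degree $\lfloor L/2\rfloor$. Put $\epsilon=(L/\sqrt n)^{1/2}+Q_n(\gamma)^{-1/2}$. Here $\mu\le C/L$.

Define $\tilde t=\hat t-U/D(M)$, replacing $D(M)$ by 1 if it vanishes. Let $(\tilde X,\tilde Y)$ be the coordinates of $(\tilde t,M)$. Outside a negligible event, $|\tilde t-\hat t|\le C|U|/n$ and $|\tilde X-X|\le Cn^{-1/2}$.

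**Lemma 4.** *For both choices of $T$,*
$$E\,d_{BL}\big(\mathcal D(\tilde X\mid\tilde t),\varphi\big)+\|\mathcal D(\tilde Y)-N(0,1)\|_{TV}\le C\epsilon .$$

*Proof.* Let $p(m,t)$ be the joint density of $(M,\tilde t)$. It suffices to show that
$$\int\sup_{f\in\mathcal F}\Big|\sum_mf(x)\,p(m,t)-\frac{\sqrt n}{\sigma}\varphi(y)\int f\varphi\Big|\,dt\le C\epsilon .\tag{3}$$
Indeed, $f\equiv1$ then gives the total variation bound, and the triangle inequality gives the other bound.

Tile the $(t,m)$-plane by boxes $I\times J$ with side lengths $2n^{-1/2}$ and $2\sqrt n$, centred at $(t_0+2z_1/\sqrt n,\ 2n\rho+2z_2\sqrt n)$ for $z\in\mathbb Z^2$. The boxes with $|z|>\log n$ have negligible total mass under both the true and the Gaussian law.

On the other boxes, $G(\tilde t,M)=n_{1,1}+U$. Therefore
$$p(m,t)=P(M=m,\,n_{1,1}=l)\,D(m)\,T(G(t,m)),$$
where $l$ is the integer nearest to $G(t,m)$. The table $(m,l)$ has coordinates within $O(n^{-1/2})$ of those of $(t,m)$. By (1),
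$$p(m,t)=\frac{\varphi(x)\varphi(y)}{2\sigma\tau}\,T(G(t,m))\,\{1+O(n^{-2/5})\}.$$
The relative error contributes $O(n^{-2/5})=O(\epsilon)$ to (3).

Now write $T=1+(T-1)$. The first part is a Riemann sum in $x$ with mesh $1/(2\tau\sqrt n)$. It yields the Gaussian term in (3), with integrated error $O(n^{-1/2})$. This settles the case $T\equiv1$.

For the second part, consider box $z$ and write $J=(m_1,m_2]$. The weight $W=f(x)\varphi(x)\varphi(y)/(2\sigma\tau)$ satisfies $|W|+\sqrt n\,|W_m|\le Ce^{-|z|^2/C}$. Summation by parts gives, uniformly in $f$,
$$\Big|\sum_{m\in J}W\,\{T(G)-1\}\Big|\le Ce^{-|z|^2/C}\Big\{\sqrt n\,|F_J(t)|+\int_J|F_{(m_1,v]}(t)|\,dv\Big\}.$$
The slope $\gamma_z$ at the centre of the box satisfies $|\gamma_z-\gamma|\le C(1+|z|)/\sqrt n$. Hence $Q_n(\gamma)\le C(1+|z|)\,Q_n(\gamma_z)$. By Lemma 3, the integral of the last display over $I$ is at most $Ce^{-|z|^2/C}(1+|z|)^{1/2}\epsilon$. Summing over $z$ proves (3). ∎

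For a Borel set $S\subset\mathbb R$, let $S^h$ be its closed $h$-neighbourhood. The event $|U|\le2\mu$ has probability at least $1/2$ and is independent of $\hat t$. Lemma 4 therefore implies
$$P(\hat t\in S)\le2P\big(t_0+\sigma Z_1/\sqrt n\in S^{C\mu/n}\big)+C\epsilon .\tag{4}$$

Let $\tilde B$ be the bin of $\tilde t$. Outside a negligible event, $B\ne\tilde B$ forces $\hat t$ to lie within $C|U|/n$ of the grid. Since $\delta\le n^{-1/2}$, the $h$-neighbourhood of the grid has probability at most $Ch/\delta$ under the normal law in (4). Apply (4) for each fixed value of $U$ and average. This gives
$$P(B\ne\tilde B)\le C\{\mu/(n\delta)+\epsilon\}.$$
Using Lemma 4 once more,
$$E\,d_{BL}(\mathcal D(X\mid B),\varphi)=\sum_i\sup_{f\in\mathcal F}\Big|E\Big[\Big(f(X)-\int f\varphi\Big)1_{\{B=i\}}\Big]\Big|\le C\Big\{\epsilon+\frac{\mu}{n\delta}\Big\}.\tag{5}$$

For $T\equiv1$, the right side is at most $C\{n^{-2/5}+(n\delta)^{-1}\}$.

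For the Jackson kernel, take $L=\lceil\sqrt n\,\kappa^{-2/3}\rceil$. This is admissible when $\kappa$ exceeds a constant, and otherwise the theorem is trivial. Since $Q_n(\gamma)\le1+\sqrt n$, the right side of (5) is then at most $C\{\kappa^{-1/3}+Q_n(\gamma)^{-1/2}\}$.

Finally $n^{-2/5}\le\kappa^{-1/3}$, and Lemma 1(b) completes the proof. ∎

### A.4 Proof of Theorem 3

*Proof of part (a).* Fix $A$ and consider the window $|x|,|y|\le A$. Constants may now depend on $A$ and $\pi$. Call two distinct tables in the window *partners* if their $t$-values differ by at most $\delta$. If $\rho=1/2$, we do not count mirror images, obtained by exchanging the alleles, as partners. In that case $\beta=0$ by symmetry, so mirror images have the same $K_{x,y}$.

We show below that only $o(n)$ tables have a partner. By (1), these tables have total probability $o(1)$. Draw a second table that is, given $B$, an independent copy of the first. The two tables have the same $K_{x,y}$ unless one of them is outside the window or has a partner. Letting $N\to\infty$ and then $A\to\infty$ gives
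$$E\sup_z\big|E(K_{X,Y}(z)\mid B)-K_{X,Y}(z)\big|\to0,$$
and Lemma 1(a) proves the claim.

*Case $\rho\neq1/2$.* Let $(m,l)$, with value $t$, have the partner $(m+k,l+j)$. Then $0<|k|\le C\sqrt n$, because distinct tables with equal $m$ differ in $t$ by at least $4/n$. Since $G$ is quadratic in $m$,
$$\frac jk=G_m(t,m+k/2)+O\Big(\frac{\kappa}{\sqrt n\,|k|}\Big).\tag{6}$$
In particular $|j/k-\gamma|\le C_2/\sqrt n$, so each $k$ admits $O(1)$ values of $j$.

Put $v=m+k/2-n$, so that $|v|\asymp n$. Solving (6) for $t$ and substituting into $l=G(t,m)$ gives
$$l=\psi(m)+O\Big(\frac{\kappa\sqrt n}{|k|}\Big),\qquad \psi(m)=\frac m2-\Big(\frac{2j}k-1\Big)\frac{nD(m)}v .\tag{7}$$
Here $\psi''=-(2j/k-1)(n^2-k^2/4)/(2v^3)$. As $2\gamma-1=t_0(2\rho-1)\ne0$, we have $|\psi''|\asymp1/n$. Fix $\theta\in(0,1)$, and let $a/q$ be as in Lemma 2 with $w=C_2/\sqrt n$. We distinguish three types of pairs $(k,j)$.

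1. Suppose $|k|\ge\theta\sqrt n$. Then (7) determines $l$ from $m$ and requires $\|\psi(m)\|\le\zeta=C\kappa/\theta$. Let $L$ be the integer part of $\min(1/(2\zeta),\sqrt n)$, so that $L\to\infty$. The Fejér kernel of degree $L-1$ is at least $L/C$ on $\{\|u\|\le\zeta\}$. By (E2), the number of admissible $m$ is at most
$$\frac CL\Big(\sqrt n+\sum_{h=1}^L\sqrt{n/h}\Big)\le C\sqrt{n/L}=o(\sqrt n).$$
There are $O(\sqrt n)$ pairs $(k,j)$, so this type accounts for $o(n)$ tables.

2. Suppose $|k|<\theta\sqrt n$ and $j/k\ne a/q$. By (7), each pair accounts for at most $C\sqrt n\,(1+\kappa\sqrt n/|k|)$ tables. By Lemma 2, the total is $O(\theta n)$.

3. Suppose $|k|<\theta\sqrt n$ and $j/k=a/q$. Then (6) gives $|G_m(t,m)-a/q|\le C(\theta+\kappa)/\sqrt n$. For fixed $m$, the slope $G_m(t,m)$ moves by an amount $\asymp1/n$ when $l$ increases by one. So this type accounts for $O((\theta+\kappa)n+\sqrt n)$ tables.

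Since $\theta$ is arbitrary, the total is $o(n)$.

*Case $\rho=1/2$.* Describe a table by $u=m-n=O(\sqrt n)$ and its heterozygote count $h=t(n^2-u^2)/(2n)$. For a partner $(u',h')$, the integer $r=h-h'$ is bounded, and
$$u'^2-u^2=r\,(n^2-u^2)/h+O(\kappa\sqrt n).\tag{8}$$

If $r=0$, then $|u'|\ne|u|$, so (8) forces $|u|\le C\kappa\sqrt n$. This leaves $O(\kappa n+\sqrt n)$ tables.

If $r\ne0$, then $u'^2-u^2=2nr/t_0+O(\sqrt n)$. The larger of $|u|,|u'|$ is thus of order $\sqrt n$, and the smaller determines it up to $O(1)$ choices. So there are $O(\sqrt n)$ triples $(r,u,u')$. The main term in (8) moves by an amount $\asymp1$ when $h$ increases by one, so each triple admits $O(\kappa\sqrt n+1)$ values of $h$. The total is again $O(\kappa n+\sqrt n)=o(n)$. ∎

*Proof of part (b).* By Lemma 1(b) it suffices to show that
$$E\,d_{BL}(\mathcal D(X\mid B),g_B)\to0 .\tag{9}$$
Consider bins with $|y_i|\le A$. Constants may depend on $A$, on $q$, on the assumed bounds, and on $A'$ below. We have
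$$P_i(x)=\theta_i+\ell_ix+\alpha_ix^2,\qquad \alpha_i=qs_i\tau^2\asymp1,\qquad \ell_i=2\tau\sqrt n\,\{qG_m(s_i,m_i(0))-a\}=O(1).\tag{10}$$
The function $\nu_b$ has period one and mean $b$. Substituting $u=P_i(x)$ shows that $\nu_b(P_i(x))$ has integral $\asymp b$ over each unit interval sufficiently far from the origin. Hence $\int\varphi\,\nu_b(P_i)\ge b/C$, and the densities $g_i$ are uniformly tight.

A table $(m,l)$ with $m=m_i(x)$ lies in bin $i$ exactly when the integer $r=ql-am$ satisfies
$$P_i(x)-q\delta D(m)<r\le P_i(x).\tag{11}$$
Its coordinates are then $(x,y_i)+O(n^{-1/2})$.

Restrict to $|x|\le A'+2$. Only $O(1)$ values of $r$ occur. For each of them, $m$ runs through one residue class modulo $q$, so $x$ runs through a progression with step $q/(2\tau\sqrt n)$. Condition (11) consists of two quadratic inequalities and defines $O(1)$ intervals in $x$. Moreover $q\delta D(m)=b+O(b/\sqrt n)$. By (10), replacing $q\delta D(m)$ with $b$ changes these intervals by a set of measure $O((b/\sqrt n)^{1/2})$.

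Let $\chi\in\mathcal F$ be nonnegative, equal to 1 on $[-A',A']$ and equal to 0 outside $[-A'-1,A'+1]$. Summing (1) along the progressions gives, uniformly in $f\in\mathcal F$ and in $i$,
$$E\big[(f\chi)(X)1_{\{B=i\}}\big]=\frac{\varphi(y_i)}{q\sigma R\sqrt n}\Big\{\int f\chi\,\varphi\,\nu_b(P_i)+O\big(n^{-1/2}+(b/\sqrt n)^{1/2}\big)\Big\}.$$
The error term is $o(b)$, because $b\sqrt n\to\infty$. For large $A'$, divide by the same identity with $f\equiv1$. This gives
$$d_{BL}(\mathcal D(X\mid B=i),g_i)\le2P(|X|>A'\mid B=i)+2\int_{|x|>A'}g_i+o(1).$$
Average over $B$, and let $N$, $A'$ and $A$ tend to infinity in this order. This proves (9). ∎

### A.5 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Every subsequence has a further subsequence of one of two kinds. Either $Q_n(\gamma)\to\infty$, or $\sqrt n(\gamma-a/q)$ is bounded for one reduced fraction $a/q$. We call the second kind *resonant*.

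Along a resonant subsequence, (10) holds for any choice of bins $i=i_N$ with $y_i$ bounded. After passing to a subsequence and subtracting integers, $P_i$ then converges to a quadratic $P(x)=\theta+\ell x+\alpha x^2$ with $\alpha>0$. If also $b\to b_\infty\in(0,\infty)$, dominated convergence gives
$$g_i\to g\propto\varphi\cdot\nu_{b_\infty}(P)\quad\text{in }L^1.\tag{12}$$

*Sufficiency.* Assume (i) and (ii). Along subsequences with $n\delta\to\infty$ or $Q_n(\gamma)\to\infty$, Theorem 2 applies. It remains to treat resonant subsequences on which $b$ tends to a positive integer $b_\infty$. Then $\nu_{b_\infty}$ is constant. By (12), $g_i\to\varphi$ in $L^1$, uniformly over bins with $|y_i|\le A$, for each $A$. Now (9) and Lemma 1(b) give $\mathcal E_N\to0$.

*Necessity of (ii).* Assume $\mathcal E_N\to0$. Suppose that along a resonant subsequence $b\to b_\infty<\infty$, where $b_\infty$ is not a positive integer. By Lemma 1(c), we can choose bins $i=i_N$ with $|y_i|\le1$ such that $\mathcal D(|X|\mid B=i)$ tends to the half-normal law. We may assume that $P_i\to P$ as above.

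First let $b_\infty=0$. On $\{B=i,\ |X|\le1\}$, the integer $qn_{1,1}-aM$ equals $P_i(X)+o(1)$. So on $[0,1)$, the limit law of $|X|$ is carried by the finite set $\{|x|:|x|\le1,\ P(x)\in\mathbb Z\}$. This is a contradiction.

Now let $b_\infty>0$. By (9), we can choose the bins so that also $d_{BL}(\mathcal D(X\mid B=i),g_i)\to0$. By (12), the function
$$\nu_{b_\infty}(P(x))+\nu_{b_\infty}(P(-x))$$
must then be constant almost everywhere. The function $\nu_{b_\infty}$ jumps by $+1$ on $\mathbb Z$ and by $-1$ on the disjoint set $\mathbb Z+b_\infty$. For large $x$, both $P(x)$ and $P(-x)$ increase with $x$. Hence every large $x$ with $P(x)\in\mathbb Z$ must satisfy $P(-x)\in\mathbb Z+b_\infty$, and therefore $2\ell x\in\mathbb Z-b_\infty$. This forces $\ell\neq0$, and it forces such points $x$ to be at least $1/(2|\ell|)$ apart. But the gaps between solutions of $P(x)\in\mathbb Z$ tend to zero, a contradiction.

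*Necessity of (i).* Assume $\mathcal E_N\to0$, and suppose that $\kappa$ is bounded along a subsequence. Then $n\delta\to0$ along it. By (ii), which was just proved, it has no resonant subsequence, so $Q_n(\gamma)\to\infty$.

Take the Jackson kernel with $L=\lceil\theta\sqrt n\rceil$. Choose the constant $\theta>0$ so small that the term $C\epsilon$ in (4) is eventually below $1/8$. Call a bin *heavy* if its probability exceeds $\Theta/n$, and let $S$ be the union of the heavy bins. There are at most $n/\Theta$ of them, so $S^{C\mu/n}$ has length at most $C(\kappa+1/\theta)/(\Theta\sqrt n)$. For a large constant $\Theta$, inequality (4) gives $P(\hat t\in S)\le1/4$.

Choose $A$ such that eventually $P(|X|\le A,\ |Y|\le A)\ge3/4$. By (1), every table in this window has probability at least $1/(C_An)$. So with probability at least $1/2$, the observed table is in the window and its bin is not heavy. In that event $\mathcal D(|X|\mid B)$ has an atom of mass at least $1/(C_A\Theta)$. This contradicts Lemma 1(c). ∎

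*Proof of Corollary 1.* Under HWE, $\gamma=\rho$. In (a), condition (ii) is vacuous. In (b), condition (ii) concerns only the fraction $a/q=\rho$, and it implies (i).

In (c), sufficiency follows from Theorem 2. Conversely, suppose that $n\delta\to\lambda<\infty$ along a subsequence. Take a large prime $q$ and a fraction $\rho=a/q$ in the interval. Then $qR\lambda=\lambda a(q-a)/q$ can be a positive integer only if $\lambda$ is a positive rational whose numerator is divisible by $q$. For large $q$ this is impossible, so by (b) convergence fails at this $\rho$. ∎

### A.6 Proof of Theorem 4

The Taylor expansion in the proof of Lemma 1(a) remains valid. The vector $\xi$ now has mean $(\Delta_1,\Delta_2)+O(n^{-1/2})$ and covariance $c(1-c)^{-1}I_2+O(n^{-1/2})$. Hence parts (a) and (b) of Lemma 1 hold with $K_{x,y}$ replaced by $K_{x-\Delta_1,\,y-\Delta_2}$.

The bounds (5) and (9) and the limit (12) involve only the controls, so they are unchanged. Finally, $\sqrt{1-c}\,(x-\Delta_1)-\sqrt c\,Z_1$ is $N(-\sqrt{1-c}\,\Delta_1,1)$ when $x$ is standard normal and independent of $Z_1$. Averaging over $x$ therefore gives the stated distribution. ∎
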